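# Tight Runtime Bounds for Contiguous Hypermutation in Weighted-Sum MOEA/D on Many-objective LOTZ

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Zhou (2020) proved that MOEA/D with somatic contiguous hypermutation (CHM) covers the Pareto front of the four-objective LOTZ problem in expected runtime $O(n^2\log n)$. We extend this theorem to every constant even number $m\ge4$ of objectives. With weighted-sum decomposition, a sufficiently large constant number of evenly distributed weight vectors, and either no exchange or global exchange of solutions, the expected runtime on $m$LOTZ is $O(n^{m/2}\log n)$. For $m\ge6$, this improves the best previous bound by a factor of $n$. We prove a matching lower bound for all algorithms that create offspring only by the two standard CHM operators. With weighted sums and no exchange, a non-repeating variant of CHM needs only $O(n^{m/2})$ expected evaluations. This is linear in the size of the front, and gives $O(n^2)$ for four objectives. For Tchebycheff decomposition with a known ideal point, $m\ge6$ and a sufficiently large constant number of such weight vectors, the expected runtime is exponential without exchange and polynomial with global exchange.

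## Introduction

Somatic contiguous hypermutation (CHM) is a variation operator from artificial immune systems that flips a whole interval of a bit string at once. Its runtime was first studied on single-objective problems (Jansen and Zarges 2011). The MOEA/D framework (Zhang and Li 2007) makes such operators available for multi-objective problems. It optimizes several scalar subproblems, lets neighboring subproblems exchange offspring, and stores the non-dominated solutions in an archive.

Li et al. (2016) gave the first runtime analysis of MOEA/D. Huang and Zhou (2020) analyzed it with Tchebycheff decomposition and two operators, CHM1 and CHM2. Their many-objective result is an $O(n^2\log n)$ bound for $m$LOTZ with $m=4$. Corus, Oliveto, and Yazdani (2025) designed a CHM variant with faster hill climbing and also studied it in MOEA/D.

Other studies concern the framework itself. Huang et al. (2021) showed that weighted-sum subproblems of $m$LOTZ are solved in polynomial time, but did not bound the time to cover the front. Doerr, Krejca, and Weeks (2024) studied how MOEA/D finds the Pareto optima of OneMinMax that solve no subproblem. Zhang et al. (2026) proved advantages of weighted sums on bi-objective benchmarks. Doerr et al. (2026) proved the first benefit of solution exchange, a logarithmic factor on OneMinMax.

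For constant $m$, the front of $m$LOTZ has $\Theta(n^{m/2})$ points. The known guarantees for SEMO, GSEMO, SMS-EMOA and NSGA-III are of order $n^{m+1}$ (Laumanns, Thiele, and Zitzler 2004; Wietheger and Doerr 2024), a gap recently emphasized by Doerr, Krejca, and Scholten (2026). To our knowledge, the best bound for any evolutionary algorithm and $m\ge6$ is $O(n^{m/2+1}\log n)$. It holds for the greedy algorithm GEMO (Laumanns, Thiele, and Zitzler 2004) and is tight for PAES-25 (Opris 2025).

In this paper, we determine the best asymptotic runtime that CHM1 and CHM2 can achieve on $m$LOTZ, and we go below it with a non-repeating operator, NCHM. Table 1 lists the results. The first row is optimal among all algorithms that create offspring only by CHM1 or CHM2. The second row is optimal among all algorithms.

**Table 1:** Expected runtimes on $m$LOTZ for constant even $m\ge4$. The $N$ weight vectors are evenly distributed with a sufficiently large constant resolution $H$. The neighborhood size is $T$, and $\varepsilon$ is the offset of the reference point from the known ideal point.

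| Decomposition | $T$ | Operator | Expected runtime | Theorems |
|---|---|---|---|---|
| Weighted sum | $1$ or $N$ | CHM1, CHM2 | $\Theta(n^{m/2}\log n)$ | 1, 3, 5 |
| Weighted sum | $1$ | NCHM | $\Theta(n^{m/2})$ | 2 |
| Tchebycheff, $0<\varepsilon<1/H$ | $N$ | CHM1, CHM2 | $\Theta(n^{m/2}\log n)$ if $4\mid m$ | 4, 5 |
| Tchebycheff, $\varepsilon=0$ | $N$ | CHM1, CHM2 | $O(n^{m/2+1})$ if $4\mid m$ | 4 |
| Tchebycheff, $0\le\varepsilon<1/H$ | $N$ | CHM1, CHM2 | $O(n^{m/2+1}\log n)$ if $4\nmid m$ | 4 |
| Tchebycheff, $\varepsilon\ge0$ | $1$ | CHM1, CHM2 | $2^{\Omega(n)}$ if $m\ge6$ | 6 |

We build on two earlier ideas. Huang and Zhou observed that one interval flip can give two adjacent blocks any Pareto optimal values. Opris covered the front by a random walk. We show that a single weighted-sum subproblem does both: it keeps two blocks in the position that Huang and Zhou's flip requires, while the other blocks perform a random walk. With solution exchange, a different mechanism appears, in which one subproblem passes a string to another that completes it by further flips.

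## Preliminaries

### CHM Operators

We write $[a..b]$ for the set of integers from $a$ to $b$. An *interval* is a nonempty set of consecutive positions of a string $x\in\{0,1\}^n$. The string $x\oplus I$ is obtained by flipping the positions in $I$, and $\bar x$ is the complement of $x$. The first two operators are those of Huang and Zhou (2020), with their flip probability $r=1$.

**Definition 1** (CHM1 (Jansen and Zarges 2011))**.** *Draw two positions independently and uniformly at random. Flip all bits from the smaller to the larger one.*

**Definition 2** (CHM2 (Jansen and Zarges 2011))**.** *Draw a position and a length $l\in[0..n]$ independently and uniformly at random. Flip $l$ cyclically consecutive bits, starting at that position.*

The third operator follows the rotor-router rule from graph exploration (see Yanovski, Wagner, and Bruckstein 2003). Doerr, Fouz, and Witt (2010) brought this rule to evolutionary computation.

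**Definition 3** (NCHM)**.** *When a subproblem mutates a string for the first time, it creates a cyclic list of all $K=n(n+1)/2$ intervals for that string. The $n$ single positions come first, in uniformly random order, and the other intervals follow in a fixed order. Each mutation of that string by that subproblem flips the next interval of the list.*

NCHM stores a permutation and a counter for each mutated string. It uses no information about the objectives.

### Analyzed Algorithm

We maximize $(f_1,\dots,f_m)$ over $\{0,1\}^n$. A string dominates another if it is at least as good in all objectives and better in one. The non-dominated strings form the *Pareto set* (PS), and their objective vectors form the *Pareto front* (PF).

For a weight vector $\lambda\ge0$, the weighted-sum (WS) and Tchebycheff (TCH) subproblems minimize
$$g(x|\lambda)=-\sum_{i=1}^m\lambda_if_i(x)\qquad\text{and}\qquad g(x|\lambda)=\max_{1\le i\le m}\lambda_i\,(z_i-f_i(x)),$$
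respectively. The reference point is fixed at $z_i=\max_xf_i(x)+\varepsilon$ with $\varepsilon\ge0$. The case $\varepsilon=0$ is the ideal point assumed by Huang and Zhou, and $\varepsilon>0$ gives a utopian point (Miettinen 1999). WS needs no reference point.

**Algorithm 1** MOEA/D with weight vectors $\lambda^1,\dots,\lambda^N$ and neighborhood size $T$

1. For each $i\in[1..N]$, let $B_i$ index the $T$ weight vectors nearest to $\lambda^i$, including $\lambda^i$. Draw $x_i\in\{0,1\}^n$ uniformly at random and evaluate it.
2. In each generation, do the following for $i=1,\dots,N$:
   - create $y$ by mutating $x_i$, and evaluate it;
   - for each $j\in B_i$, replace $x_j$ by $y$ if $g(y|\lambda^j)\le g(x_j|\lambda^j)$.
3. Throughout the run, keep the non-dominated evaluated strings in an archive.

The *runtime* is the number of evaluations until the archive covers the PF. One generation costs $N$ evaluations.

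Our upper bounds use the evenly distributed weights of Das and Dennis (1998). These are all vectors $w/H$, where $w$ is a nonnegative integer vector with sum $H$, so $N=\binom{H+m-1}{m-1}$. Scaling does not affect selection, so we identify a subproblem with $w$. In asymptotic statements, $m$ and $H$ are constants.

## Analysis without Solution Exchange

This section treats WS with $T=1$. Let $k=m/2\ge2$, and assume that $n'=n/k$ is an integer.

**Definition 4** ($m$LOTZ (Laumanns, Thiele, and Zitzler 2004))**.** *Split $x$ into $k$ consecutive blocks of length $n'$. Then $f_{2j-1}(x)$ is the number of leading ones and $f_{2j}(x)$ is the number of trailing zeros of block $j$.*

Let $\langle a_1,\dots,a_k\rangle$ be the string whose $j$-th block is $1^{a_j}0^{n'-a_j}$. The PS consists of these $M=(n'+1)^k$ strings. Their objective vectors are distinct, so all of them must be evaluated.

Call $w$ *regular* if, in each block, either exactly one of the two weights is positive or both are equal and positive. Let $\omega_j$ be the positive weight of block $j$. The *open segment* of block $j$ is what remains after removing its leading ones if $w_{2j-1}>0$ and its trailing zeros if $w_{2j}>0$. Its length is $d_j(x)$.

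We begin with two helper lemmas. Parts (a) and (c) of the first are from Huang and Zhou (2020). Throughout, $p=1/(n(n+1))$.

**Lemma 1.**

*(a) CHM1 and CHM2 flip exactly a given interval with probability at least $p$.*

*(b) They turn $x$ into a given $y$ with probability at most $2/n^2$ if $y\notin\{x,\bar x\}$, and at most $1/n$ otherwise.*

*(c) If two adjacent blocks equal $1^{n'}0^{n'}$ and $(a,b)\ne(n',0)$, then flipping one interval inside them gives $1^a0^{n'-a}1^b0^{n'-b}$.*

*Proof.* CHM1 has $n^2$ equally likely choices, and each interval arises from one or two of them. CHM2 has $n(n+1)$ equally likely choices. The empty set and the full set each arise from $n$ of them, and every other cyclic interval from one. This proves (a) and (b). For (c), flip the last $n'-a$ bits of the first block and the first $b$ bits of the second. □

**Lemma 2.** *Let $w$ be regular and $d_j(x)\ge1$. The open segment of block $j$ contains $d_j(x)$ intervals whose flip decreases $d_j$. They include a single position and the whole segment.*

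*Proof.* If $w_{2j-1}>0$, the segment begins with the first zero of the block. Flipping any nonempty prefix of the segment increases the number of leading ones and preserves all bits outside the segment. If $w_{2j-1}=0$, the segment ends with the last 1-bit of the block, and we use its suffixes. □

The analysis has two phases. The first ends when a suitable subproblem holds an optimal solution, and the second ends when the PF is covered.

**Lemma 3.** *Consider a WS subproblem with regular $w$. Its optima are the strings with $d_1=\dots=d_k=0$. The expected number of generations until it holds one is at most $Hp^{-1}(1+\ln(Hn'))$ for CHM1 or CHM2 and any $T$. It is at most $Hn'n$ for NCHM and $T=1$.*

*Proof.* Up to an additive constant, the subproblem minimizes $\Delta(x)=\sum_j\omega_jd_j(x)\in[0..Hn']$. This value never increases. By Lemma 2, at least $\sum_jd_j(x)\ge\Delta(x)/H$ intervals decrease it. For CHM1 and CHM2, the expected number of generations is therefore at most
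$$\sum_{\Delta=1}^{Hn'}\frac{H}{p\Delta}\le Hp^{-1}(1+\ln(Hn')).$$

For NCHM, let the current solution $x$ be non-optimal. By Lemma 2, flipping some single position improves it. That position has not yet been used on $x$, since the subproblem would never have returned to $x$ afterwards. Hence the next entry of the list is uniform among the unused single positions, and it improves $x$ with probability at least $1/n$. At most $Hn'$ improvements are needed. □

For the rest of this section, let $H\ge m-2$ and consider the regular vector
$$w^\circ=(H-m+3,\,0,\,0,\,1,\,\underbrace{1,\dots,1}_{m-4}).$$
Its set of optima is
$$\Omega=\{\langle n',0,u\rangle:u\in[0..n']^{k-2}\},\qquad S:=|\Omega|=(n'+1)^{k-2}.$$
Once its solution lies in $\Omega$, the subproblem accepts exactly the strings in $\Omega$. Two strings of $\Omega$ whose vectors $u$ differ in one coordinate differ in one interval. Since $n+1\le k(n'+1)$, we also have
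$$n(n+1)S\le k^2M.\tag{1}$$

The next proof uses the standard eigenvalue method for hitting times of reversible chains (see Aldous and Fill 2002).

**Lemma 4.** *Let $T=1$, and suppose that the WS subproblem $w^\circ$ holds a string of $\Omega$. With CHM1 or CHM2, the PF is covered within at most $7k^2M\ln M$ further generations in expectation.*

*Proof.* The solution of $w^\circ$ is a Markov chain on $\Omega$. Its transition matrix $A$ is symmetric, because the flipped set does not depend on the parent.

Let $G$ be the graph on $\Omega$ that joins strings differing in one coordinate of $u$. It is a Cartesian product of complete graphs on $n'+1$ vertices. Thus it is connected, and its nonzero Laplacian eigenvalues are positive multiples of $n'+1$. For $\phi\in\mathbb R^\Omega$ with mean $\mu$, put $h=\phi-\mu\mathbf 1$. Lemma 1(a) gives
$$\phi^{\top}(\mathrm{Id}-A)\phi=\sum_{\{x,x'\}}A(x,x')(\phi(x)-\phi(x'))^2\ge p\sum_{\{x,x'\}\in E(G)}(\phi(x)-\phi(x'))^2\ge p\|h\|^2.\tag{2}$$
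This also holds for $k=2$, where $h=0$.

Fix a target $y=\langle a,b,u\rangle$ with $(a,b)\ne(n',0)$, and let $v=\langle n',0,u\rangle$. By Lemma 1, a mutation of $v$ creates $y$ with some probability $p_y\ge p$. This offspring is rejected, so $A(v,v)\ge p_y$. Let $B$ be obtained from $A$ by subtracting $p_y$ from that entry. Starting at $x$, the probability that $y$ is not created from $v$ within $t$ generations is $(B^t\mathbf1)(x)$.

Since $\mu=\phi(v)-h(v)$, we have $\mu^2\le2\phi(v)^2+2\|h\|^2$. Consequently,
$$\|\phi\|^2=\|h\|^2+S\mu^2\le3S\big(\|h\|^2+\phi(v)^2\big).$$
Together with (2), this yields
$$\phi^{\top}(\mathrm{Id}-B)\phi\ge p\big(\|h\|^2+\phi(v)^2\big)\ge\frac{p}{3S}\|\phi\|^2.$$
The matrix $B$ is symmetric and entrywise nonnegative, so its spectral norm equals its largest eigenvalue. Hence $\|B\|\le1-p/(3S)$, and
$$(B^t\mathbf1)(x)\le\sqrt S\,e^{-tp/(3S)}.$$

If every such $y$ has been created from its string $v$, then all strings of $\Omega$ have been visited too, and the PF is covered. By a union bound, this fails after $t$ generations with probability at most $\min\{1,M^{3/2}e^{-tp/(3S)}\}$. Summing over $t\ge0$ and using (1) and $M\ge4$, we bound the expectation by
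$$1+\frac{3S}{p}\Big(1+\frac32\ln M\Big)\le7k^2M\ln M.\qquad\square$$

Lemmas 3 and 4 give the first main result.

**Theorem 1.** *Let $m\ge4$ be an even constant and $H\ge m-2$ a constant. Algorithm 1 with WS, $T=1$ and CHM1 or CHM2 covers the PF of $m$LOTZ in expected runtime $O(n^{m/2}\log n)$.*

We now remove the logarithmic factor. The next lemma adapts the bound of Yanovski, Wagner, and Bruckstein (2003) on the time a rotor-router walk needs to traverse all edges of a graph.

**Lemma 5.** *Let $T=1$. With NCHM, the PF is covered at most $k^3M$ generations after the WS subproblem $w^\circ$ first holds a string of $\Omega$.*

*Proof.* Join two strings of $\Omega$ if they differ in an interval. This graph has diameter at most $k-2$, and the solution of $w^\circ$ moves along its edges.

Consider the first $(2k-3)KS$ mutations of $w^\circ$ in $\Omega$. Let $c(x)$ be the number of them with parent $x$, and put $\ell(x)=\lfloor c(x)/K\rfloor$. Each interval is applied to $x$ either $\ell(x)$ or $\ell(x)+1$ times.

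Let $x$ and $x'$ be adjacent with $\ell(x)>\ell(x')$, and let $U=\{v:\ell(v)\ge\ell(x)\}$. Each edge between $U$ and its complement is traversed at least $\ell(x)$ times outwards and at most $\ell(x)$ times inwards. On the edge $\{x,x'\}$, the outward surplus is at least $\ell(x)-\ell(x')-1$. A walk leaves $U$ at most once more than it enters $U$. Therefore $\ell(x)-\ell(x')\le2$.

By averaging, some string has $\ell\ge2k-3$. Hence every string has $\ell\ge2k-3-2(k-2)=1$. Every interval has thus been applied to every string of $\Omega$, which covers the PF by Lemma 1(c). Finally, (1) gives $(2k-3)KS\le k^3M$. □

Combining Lemmas 3 and 5, we obtain the second main result.

**Theorem 2.** *Let $m\ge4$ be an even constant and $H\ge m-2$ a constant. Algorithm 1 with WS, $T=1$ and NCHM covers the PF of $m$LOTZ in expected runtime $O(n^{m/2})$.*

Every algorithm needs at least $M=\Theta(n^{m/2})$ evaluations, so this order is optimal. Both theorems use only the subproblem $w^\circ$, and they remain true if all other subproblems are deleted.

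## Analysis with Solution Exchange

In this section, $T=N$ and the operator is CHM1 or CHM2. Offspring of other subproblems can now interrupt the random walk, so we need a different argument.

We use two subproblems. The *source* has a regular weight vector, chosen below. The *relay* is the subproblem $(H,0,\dots,0)$, which maximizes $f_1$ under both decompositions. A *round* consists of $N$ consecutive mutations, beginning with that of the source. Put $\eta=1/(4k^2H^2)$.

**Lemma 6.** *Suppose that all strings of a set $Q$ agree on at least $n'/H$ consecutive positions of one block. For every parent, the offspring lies outside $Q$ with probability at least $\eta$.*

*Proof.* If the parent has the common values at these positions, flip any interval within them. Otherwise, flip any interval within another block. In both cases, at least $(n'/H)^2/2$ intervals give an offspring outside $Q$. Their total probability is at least $p(n'/H)^2/2\ge\eta$. □

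**Lemma 7.** *Suppose that a round begins with the source holding a string $x$ with $f_1(x)=n'$. Let $y=x\oplus I_1\oplus\dots\oplus I_s$ for intervals $I_1,\dots,I_s$, where $1\le s\le k$ and only $I_s$ may meet block 1. Then $y$ is evaluated within $k$ rounds with probability at least $\eta^{kN}p^s$.*

*Proof.* Consider the event that the source flips $I_1$, the relay flips $I_2,\dots,I_s$ in its next $s-1$ turns, and every other offspring created in between has $f_1<n'$. We apply Lemma 1(a) and Lemma 6 with $Q=\{f_1=n'\}$ to one mutation after another. This shows that the event has probability at least $\eta^{kN}p^s$.

The intermediate strings $x\oplus I_1\oplus\dots\oplus I_r$ with $r<s$ have $f_1=n'$. The relay therefore accepts them and rejects the other offspring in between. The last flip creates $y$. □

**Lemma 8.** *Suppose that, at the start of every round from some round on and for every history, each missing string of the PS is evaluated within at most $\tau\ge1$ further rounds in expectation. Then the PF is covered within $O(\tau\log M)$ further rounds in expectation.*

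*Proof.* By Markov's inequality, a fixed string is still missing after $j\lceil2\tau\rceil$ rounds with probability at most $2^{-j}$. Hence some string is missing with probability at most $\min\{1,M2^{-j}\}$. Summing over $j$ proves the claim. □

Let $R=\lfloor k/2\rfloor$. For $i\in[1..R]$, call blocks $2i-1$ and $2i$ a *pair*. Let $x^*=\langle n',0,n',0,\dots\rangle$.

**Lemma 9.** *If $x^*$ is the unique optimum of the source and the source holds it, then the PF is covered in further expected runtime $O(n^{2\lceil k/2\rceil}\log n)$.*

*Proof.* The source keeps $x^*$ forever. By Lemma 1(c), any other string of the PS arises from $x^*$ by flipping at most one interval in each pair and, for odd $k$, at most one in the last block. Order these intervals from right to left. By Lemma 7, the string is evaluated within $O(p^{-\lceil k/2\rceil})$ expected rounds. Now apply Lemma 8. □

**Theorem 3.** *Let $m\ge4$ be an even constant and $H\ge m-2$ a constant. Algorithm 1 with WS, $T=N$ and CHM1 or CHM2 covers the PF of $m$LOTZ in expected runtime $O(n^{m/2}\log n)$.*

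*Proof.* Give the source weight 1 on $f_{4i-3}$ and $f_{4i}$ for all $i\le R$. For odd $k$, also give it weight 1 on $f_{m-1}$ and $f_m$. These weights sum to $2\lceil k/2\rceil\le m-2$. Increase $w_1$ until the sum is $H$. The vector is regular, so by Lemma 3 the source reaches an optimum in expected runtime $O(n^2\log n)$. For even $k$, its only optimum is $x^*$, and Lemma 9 completes the proof.

For odd $k$, the optima are the strings $v_u=\langle n',0,\dots,n',0,u\rangle$ with $u\in[0..n']$. By Lemma 1(b), any offspring is one of them with probability at most
$$\frac{2(n'+1)}{n^2}+\frac2n\le\frac4n.\tag{3}$$

Fix a target $y$ in the PS with last coordinate $u$, and assume $n\ge8N$. If a round begins with the source holding an optimum other than $v_u$, the source creates $v_u$ with probability at least $p$. By (3), it then keeps $v_u$ until the next round with probability at least $1/2$. So after at most $2/p$ expected rounds, a round begins with $v_u$. If $y=v_u$, the target has now been found.

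Otherwise, let $E$ be the largest expected number of rounds until $y$ is evaluated, over all states in which a round begins with the source holding $v_u$. By Lemma 7, the next $k$ rounds produce $y$ with probability at least $q=\eta^{kN}p^R$. Together with the preceding paragraph, this shows that $E$ is finite. By (3), the source loses $v_u$ in these rounds with probability at most $4kN/n$. Hence
$$E\le k+(1-q)E+\frac{4kN}{n}\cdot\frac2p.$$
It follows that $E=O(n/q)=O(n^{2R+1})=O(n^k)$. Lemma 8 applies with $\tau=2/p+E$. □

For TCH, assume $H\ge k(k+1)/2$. The source puts weight $\omega_j$ on the leading ones of each odd block $j$ and on the trailing zeros of each even block $j$. Its other weights are zero. We choose $\omega_j=j$ for $j<k$ and $\omega_k=H-k(k-1)/2$, so that $\omega_1<\dots<\omega_k$. The source minimizes
$$g(x)=\max_j\omega_j(d_j(x)+\varepsilon).$$
For $0\le\varepsilon<1/H$, we have $g(x^*)<1\le g(x)$ for all $x\ne x^*$. Thus $x^*$ is its unique optimum.

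**Lemma 10.** *If $0<\varepsilon<1/H$, the TCH source finds $x^*$ in expected runtime $O(n^2\log n)$. If $\varepsilon=0$, it does so in expected runtime $O(n^{k+1})$ for even $k$ and $O(n^{k+1}\log n)$ for odd $k$.*

*Proof.* Let a round begin with $x\ne x^*$. Call a block *critical* if it attains the maximum in $g(x)$. Every critical block has $d_j\ge1$.

First let $0<\varepsilon<1/H$. The fractional part of $\omega_j(d+\varepsilon)$ is $\omega_j\varepsilon$, and these numbers are distinct. So $g(x)$ determines a unique critical block $j$ and its value $d=d_j(x)$. By Lemma 2, the source improves with probability at least $pd$. Summing over all values of $g$, the expected number of rounds is at most $k\sum_{d=1}^{n'}1/(pd)=O(n^2\log n)$.

Now let $\varepsilon=0$ and $\gamma=g(x)\in[1..Hn']$. We plan the following flips for consecutive turns of the source:

- In a pair with one critical block, flip one improving interval from Lemma 2.
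- In a pair with two critical blocks, flip the union of their open segments. These segments are adjacent, so their union is an interval.
- If $k$ is odd and block $k$ is critical, flip any of its $d_k\ge\gamma/H$ improving intervals.

Each flip decreases $d_j$ in the critical blocks it meets and changes no other block. So every flip is accepted, and the last one makes $g<\gamma$, provided that no other offspring is accepted in between.

This proviso matters only if at least two flips are planned. In that case some block $j<k$ is critical, so $\gamma\le(\omega_k-1)n'$. Every string with $g\le\gamma$ then has $d_k\le n'(1-1/H)$, and all such strings agree on at least $n'/H$ consecutive positions of block $k$. By Lemma 6, each other offspring is rejected with probability at least $\eta$.

Thus $k$ rounds decrease $g$ with probability at least $\eta^{kN}p^R$ for even $k$. For odd $k$, the probability is at least $\eta^{kN}p^{R+1}\gamma/H$. This also holds when block $k$ is not critical, because $p\gamma/H\le1$. Summing the expected waiting times over $\gamma\in[1..Hn']$ gives both bounds. □

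Lemmas 9 and 10 yield the following theorem. Its case $\varepsilon=0$ uses the same decomposition, reference point, weight design and operators as Huang and Zhou (2020).

**Theorem 4.** *Let $m\ge4$ be an even constant, $H\ge m(m+2)/8$ a constant, and $0\le\varepsilon<1/H$. Algorithm 1 with TCH, $T=N$ and CHM1 or CHM2 covers the PF of $m$LOTZ in expected runtime*

- *$O(n^{m/2}\log n)$ if $4\mid m$ and $\varepsilon>0$;*
- *$O(n^{m/2+1})$ if $4\mid m$ and $\varepsilon=0$;*
- *$O(n^{m/2+1}\log n)$ if $4\nmid m$.*

## Analysis of Lower Bounds

A *gap* is a pair of adjacent positions in the same block. Let $J(x)$ be the set of gaps at which the two bits of $x$ differ. The set flipped by CHM1 or CHM2 has at most two ends, so a parent $x$ and its offspring $y$ satisfy
$$|J(x)\,\triangle\,J(y)|\le2.\tag{4}$$

Call $\langle a_1,\dots,a_k\rangle$ an *inner optimum* if all $a_j$ lie in $[1..n'-1]$. There are $M'=(n'-1)^k$ inner optima. For each inner optimum $y$, the set $J(y)$ has exactly one gap in every block and determines $y$.

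We first show that no selection rule can improve the order of Theorems 1 and 3. A direct coupon collector argument does not suffice, because an algorithm can choose its parents according to which optima are still missing.

**Theorem 5.** *Let $m\ge4$ be an even constant. Suppose that an algorithm creates each evaluated string either uniformly at random or by one application of CHM1 or CHM2 to a parent of its choice. The choice may depend on the entire history. Then, with probability $1-o(1)$, it needs $\Omega(n^{m/2}\log n)$ evaluations to cover the PF of $m$LOTZ.*

*Proof.* A *plane* is a set of inner optima obtained by fixing $k-2$ of the coordinates $a_j$. Every plane has $q=(n'-1)^2$ elements, and every inner optimum lies in $\binom k2$ planes.

Call a mutation of $x$ a *plane step* if $J(x)$ consists of $k-2$ gaps in distinct blocks. By (4), all inner optima that it can create lie in the plane fixed by these gaps.

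Any other step creates an inner optimum with probability $O(1/n)$. This is clear for a uniform sample. For a mutation, (4) shows that an inner optimum $y$ can arise only if $k-1\le|J(x)|\le k+2$ and $|J(y)\setminus J(x)|\le1$. Then $J(y)$ consists of a subset of $J(x)$ and at most one further gap. This leaves at most $2^{k+2}n$ candidates for $y$, and Lemma 1(b) gives the claim.

We draw the randomness of the plane steps in advance. Give each plane $\Pi$ its own infinite list of independent uniform elements of $\Pi$. A plane step with parent $x$ reads the next unread entry $y$ of the list of its plane. It returns $y$ with probability $q\Pr[x\to y]\le2q/n^2<1$. Otherwise, it returns a mutation of $x$ conditioned on not being an inner optimum. This reproduces the distribution of the operator exactly.

Put $\theta=\ln n/(k(k-1))$. Independently for each plane, mark the first $Z_\Pi$ entries of its list, where $Z_\Pi$ is Poisson distributed with mean $\theta q$. The numbers of marked occurrences of $y$ in the list of $\Pi$, taken over all $\Pi$ and all $y\in\Pi$, are independent Poisson variables with mean $\theta$.

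Let $Y$ be the set of inner optima without a marked occurrence. Each inner optimum belongs to $Y$ independently with probability
$$\rho=e^{-\theta\binom k2}=n^{-1/2}.$$
There are polynomially many planes, and $\rho q=\Omega(n^{3/2})$. By Chernoff bounds and a union bound, with probability $1-o(1)$ we have
$$|Y|\ge\rho M'/2,\qquad|Y\cap\Pi|\le2\rho q,\qquad Z_\Pi\ge\theta q/2\quad\text{for all }\Pi.\tag{5}$$

Consider the first $t=\lfloor\theta M'/16\rfloor=\Theta(n^k\log n)$ steps. A plane step can create an element of $Y$ only after all marked entries of its list have been read. Under (5), this happens for at most $2t/(\theta q)$ planes. Together they contain at most $4\rho t/\theta\le\rho M'/4$ elements of $Y$.

To cover the PF, the other steps must therefore create at least $\rho M'/4=\Omega(n^{k-1/2})$ inner optima. In expectation they create only $O(t/n)=O(n^{k-1}\log n)$. By Markov's inequality, the PF is covered within $t$ steps with probability $o(1)$. □

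In particular, the bound $O(n^2\log n)$ of Huang and Zhou is optimal for their operators. The change of operator in Theorem 2 is thus necessary.

Finally, we show that their theorem does not extend to $m\ge6$ with TCH and no exchange. The trade-off resembles the one that Doerr, Krejca, and Weeks (2024) proved for the second phase on OneMinMax. The proof uses the fact that bits ignored by selection stay uniform, as in the analysis of LeadingOnes by Droste, Jansen, and Wegener (2002).

**Theorem 6.** *Let $m\ge6$ be an even constant. For any $N$ weight vectors and any $\varepsilon\ge0$, Algorithm 1 with TCH, $T=1$ and CHM1 or CHM2 has expected runtime at least $2^{D-2}$ on $m$LOTZ, where*
$$D=\left\lfloor\frac{n'-1}{(k^2N)^{1/(k-2)}}\right\rfloor-m.$$
*Hence the expected runtime is $2^{\Omega(n)}$ for $N=O(1)$, and polynomial expected runtime requires $N=\Omega((n/\log n)^{m/2-2})$.*

*Proof.* We may assume $D\ge1$. Fix a subproblem $g$. Each nonempty level set $\{g\le\gamma\}$ is defined by integer lower bounds on the objectives. In every block, it therefore fixes a prefix to ones and a suffix to zeros, and leaves the remaining positions free. The level sets are nested, and the largest is $\{0,1\}^n$. Passing from $\{g\le\gamma\}$ to a nonempty $\{g<\gamma\}$ raises each lower bound by at most one. So consecutive level sets differ in at most $m$ free positions.

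We define a *core* $C$ and a set $F$ of $D$ positions:

- If the smallest level set has at least $D$ free positions, let $F$ consist of $D$ of them, and put $C=\emptyset$.
- Otherwise, let $C$ be the smallest level set with at least $D$ free positions, and let $F$ consist of $D$ of them. Then $C$ has at most $D+m-1$ free positions.

The positions of $F$ are free in every level set containing $C$. Hence neither membership in $C$ nor the value of $g$ outside $C$ depends on the bits in $F$.

In each block, the sets $J(x)$ with $x\in C$ together contain at most $D+m$ gaps. By (4), an inner optimum created from a parent in $C$ has at least $k-2$ of its gaps among these. The cores of all $N$ subproblems can thus create at most
$$N\binom k2(D+m)^{k-2}(n'-1)^2<M'$$
inner optima. Fix an inner optimum $y$ that cannot be created from any core.

For one subproblem, condition on the sets flipped by all its mutations and on its initial bits outside $F$. By induction over the generations, this determines when its solution enters $C$, as well as all acceptance decisions up to then. After entering $C$, the solution stays there and never creates $y$. Each earlier offspring equals the initial string with a determined set of bits flipped, so its bits in $F$ are uniform.

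Every evaluation, including the initial ones, therefore equals $y$ with probability at most $2^{-D}$. With probability at least $1/2$, the string $y$ is missing after $2^{D-1}$ evaluations. □

## Conclusions

For every constant even $m\ge4$, weighted-sum MOEA/D with CHM1 or CHM2, constant $H\ge m-2$ and $T\in\{1,N\}$ covers the PF of $m$LOTZ in expected runtime $\Theta(n^{m/2}\log n)$. No algorithm that creates offspring only by these operators is asymptotically faster. For $T=1$, the non-repeating operator makes the runtime linear in the size of the front. With Tchebycheff decomposition, $m\ge6$ and sufficiently large constant $H$, global exchange turns an exponential runtime into a polynomial one.

Several questions remain. We have not analyzed neighborhood sizes strictly between $1$ and $N$, and the constants in our proofs for $T=N$ are exponential in $N$. The last two bounds of Theorem 4 do not match the lower bound of Theorem 5, and we do not know whether they can be improved.
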